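# Single-Loop Penalty Methods with Reused Constraints

Claude

*Autonomous unpublished manuscript*

**Dimension-Free Rates for Strongly Convex Problems with Almost Sure Affine Constraints under a Hölderian Error Bound**

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad g(x,\xi):=\langle a(\xi),x\rangle+b(\xi)\le 0\quad\text{almost surely},\tag{P}$$

where $f$ is smooth and strongly convex and $\|a(\xi)\|\le1$. A random system with several bounded rows takes this form once we rescale it and append a uniformly drawn row index to $\xi$. We write $\mathcal X$ for the feasible set, which we assume to be nonempty, and $x^\star$ for the solution. The square-hinge penalty is $\pi(x):=\mathbb E\,g(x,\xi)_+^2$.

Miri Lavasani [Mir26] treats (P) by stochastic gradient descent on a penalized objective, increasing the penalty parameter at every step. The main result there, Theorem 3.18, states for small $\epsilon>0$ that

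$$\mathbb E\|x_k-x^\star\|=\mathcal O(k^{-1/3+\epsilon}),\qquad \mathbb E\,\pi(x_k)=\mathcal O(k^{-2/3+2\epsilon}),$$

with about $k^{2/3-2\epsilon}$ new samples in iteration $k$. The argument relies on a Hoffman inequality along the penalized solutions. This is the case $q=2$ of the *error bound*

$$\operatorname{dist}(x,\mathcal X)^q\le H\,\pi(x).\tag{EB}$$

For finitely many constraints, (EB) holds everywhere with $q=2$. Continuous distributions can require a larger exponent.

**Example 1.1** (Uniform right-hand side)**.** Let $f(x)=(x-1)^2/2$ and impose $x\le\xi$, with $\xi$ uniform on $[0,1]$. Then $x^\star=0$ and $\pi(x)=x^3/3$ on $[0,1]$, so (EB) requires $q\ge3$. The minimizer of $f+\frac\gamma2\pi$ is asymptotic to $\sqrt{2/\gamma}$. Hence Slater's condition and a density bounded from below do not give $q=2$, even along the penalized solutions, contrary to [Mir26, Lemma 3.10].

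**Example 1.2** (Lipschitz data)**.** Let $\xi$ have compact support $\Xi$, let $a$ and $b$ be Lipschitz on $\Xi$, and suppose that $\mathbb P(\|\xi-z\|\le t)\ge ct^m$ for $z\in\Xi$ and $t\le1$. Suppose also that $g(\bar x,\cdot)\le-\varsigma<0$ on $\Xi$ for some $\bar x$.

For infeasible $x$, put $v:=\max_{z\in\Xi}g(x,z)$. The point $x+\frac{v}{v+\varsigma}(\bar x-x)$ is feasible, so $\operatorname{dist}(x,\mathcal X)=\mathcal O(v)$ on bounded sets. Moreover, $g(x,\cdot)\ge v/2$ on a ball of radius proportional to $v$. Thus (EB) holds on bounded sets with $q=m+2$.

We therefore allow any $q\ge2$ and ask:

*How fast can a single-loop penalty method converge under (EB), and how many constraints does it have to draw?*

**Related literature.** Random projection methods [Ned11; WB16] draw new constraints in every iteration. For $q=2$ they reach a mean squared error of order $1/k$ [NS22]. Chakraborty and Nedić [CN26] add adaptive step sizes and repeated feasibility steps, again for $q=2$. Singh, Necoara and Kungurtsev [SNK24] study such projection steps under the Hölderian condition (EB). The smoothing method of Fercoq et al. [Fer+19] has rate $\log k/k$ for the objective and the violation, provided a square-integrable Lagrange multiplier exists. No such multiplier exists in Example 1.1.

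For a fixed finite list of constraints, the stochastic decoupling method of Mishchenko and Richtárik [MR19], which builds on Point-SAGA [Def16], has rate $1/k^2$ with exact gradients. Its constant depends on the length of the list and on the multipliers. We use their update and adapt their Lyapunov function.

Scenario theory compares (P) with a sampled problem, at sample sizes linear in $d$ [CG08; MSL15]. Lauer [Lau23] gives dimension-free margin bounds for the violation probability.

Our sampling argument uses the PAC-Bayes margin technique [LS02; Cat07], summed over scales to give an estimate of the type in [SST10]. The gain from a low-dimensional approximation of the normals parallels Makovoz's refinement of Maurey's sampling bound [Mak96]. The new ingredient, to our knowledge, is Lemma 3.2, which shows that (EB) itself forces such an approximation to exist.

**Outline.** Section 2 collects standard tools. Section 3 presents and analyzes the method, and Section 4 proves lower bounds.

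**Contributions.** Suppose that (EB) holds in a neighborhood of $x^\star$ with a known exponent $q$. We give a single-loop penalty method that stores its sampled constraints and uses one of them, together with one stochastic gradient, per iteration. Its last iterate satisfies

$$\mathbb E\|x_k-x^\star\|^2\le\frac{4\sigma^2}{\mu^2k}+C\,\frac{\log^4k}{k^{q/(q^2-q-1)}}$$

(Theorem 3.6). Here $\mu$ is the strong convexity constant, $\sigma^2$ measures the gradient noise, and $C$ has no explicit dependence on $d$. Slater's condition is not needed.

For $q=2$, this replaces the exponent $1/3-\epsilon$ of [Mir26] by $1/2$ and draws only $\mathcal O(\log^3k)$ constraints in total. The exponent $1/2$ was already known for $q=2$ [NS22]. Here it holds for all $q<1+\sqrt2$.

For every $q>2$, the rate is polynomially better than the worst case of penalty or projection steps on fresh samples with deterministic parameters, as defined in (4.1). The table gives the cost of mean squared error $\epsilon$ for $q>2$ and exact gradients, up to logarithmic factors.

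| Method | Iterations | Constraints drawn |
|---|---|---|
| Fresh-sample methods (4.1), lower bound | $\epsilon^{-(q-1)}$ | $\epsilon^{-(q-1)}$ |
| Algorithm 1, upper bound | $\epsilon^{-(q-1-1/q)}$ | $\epsilon^{-(q-1-2/q)}$ |
| Any estimator, lower bound | – | $\epsilon^{-(q-2)}$ |

For $q>4$, we also show that the dimension-free sample exponent $q-1-2/q$ is sharp for the solutions of the sampled penalized problem, however the penalty parameter is chosen.

## 2 Preliminaries

### 2.1 Convex Optimization

Let $\Pi$ be the projection onto $\mathcal X$, and put $\delta(x):=\operatorname{dist}(x,\mathcal X)$. Let $B_r$ be the closed ball of radius $r$ around $x^\star$. Since $\Pi$ is nonexpansive, it maps $B_r$ into itself.

The set $\mathcal X$ has a countable dense subset. After discarding a null set of values $z$ of $\xi$, we may therefore assume that $g(\cdot,z)\le0$ on $\mathcal X$ for every $z$. Then

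$$g(x,z)\le\delta(x)\quad\text{for all }x\text{ and }z.\tag{2.1}$$

For $x\notin\mathcal X$, the unit vector $\nu(x):=(x-\Pi x)/\delta(x)$ is the gradient of the convex function $\delta$. Thus

$$\delta(x')\ge\delta(x)+\langle\nu(x),x'-x\rangle=\langle\nu(x),x'-\Pi x\rangle\quad\text{for all }x'.\tag{2.2}$$

Fix $G\ge\|\nabla f(x^\star)\|$. Optimality of $x^\star$ gives $\langle\nabla f(x^\star),\Pi x-x^\star\rangle\ge0$, and hence

$$\langle\nabla f(x^\star),x-x^\star\rangle\ge-G\,\delta(x).\tag{2.3}$$

### 2.2 Probability Theory

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. We need the following standard PAC-Bayes inequality, cf. [Cat07].

**Proposition 2.1.** *Let $\chi(\theta,z)\in\{0,1\}$ be measurable. Put $F(\theta):=\mathbb E\chi(\theta,\xi)$ and $F_N(\theta):=\frac1N\sum_{i\le N}\chi(\theta,\xi_i)$. Fix a probability measure $\rho_0$ and $\eta\in(0,1)$. With probability at least $1-\eta$, all probability measures $\rho$ satisfy*

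$$\int F\,d\rho\le2\int F_N\,d\rho+\frac2N\Big(\mathrm{KL}(\rho\|\rho_0)+\log\frac1\eta\Big).$$

*Proof.* We have $\mathbb Ee^{-\chi(\theta,\xi)}=1-(1-e^{-1})F(\theta)\le e^{-F(\theta)/2}$. So $\int e^{N(F/2-F_N)}d\rho_0$ has mean at most $1$, and it is at most $1/\eta$ with probability at least $1-\eta$. On this event, apply the inequality $\int\phi\,d\rho\le\mathrm{KL}(\rho\|\rho_0)+\log\int e^\phi d\rho_0$ to $\phi=N(F/2-F_N)$. □

The formula for the divergence of two Gaussians shows that, for $0\prec\Sigma_1\preceq\Sigma_0$,

$$2\,\mathrm{KL}\big(\mathcal N(x,\Sigma_1)\,\|\,\mathcal N(x^\star,\Sigma_0)\big)\le\log\frac{\det\Sigma_0}{\det\Sigma_1}+\langle x-x^\star,\Sigma_0^{-1}(x-x^\star)\rangle.\tag{2.4}$$

## 3 Penalty Methods with Reused Constraints

**Standing assumption 1.**

1. The objective $f$ is $L$-smooth and $\mu$-strongly convex, meaning that $f-\frac\mu2\|\cdot\|^2$ is convex.
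2. We have $\|a(\xi)\|\le1$ and $\mathcal X\neq\emptyset$.
3. The bound (EB) holds on $B_R$ for some $q\ge2$, $H>0$ and $R\in(0,1]$.
4. We can draw unbiased gradients $\tilde\nabla f(x)$, using fresh randomness that is independent of everything else, with $\mathbb E\|\tilde\nabla f(x)-\nabla f(x)\|^2\le\sigma^2(1+\|x-x^\star\|^2)$.

The letter $C$ denotes constants that depend only on $q,H,R,G,\mu,L,\sigma$ and on the initial distance $\|x_1-x^\star\|$. We abbreviate

$$a_i:=a(\xi_i),\qquad g_i:=g(\cdot,\xi_i),\qquad\pi_N:=\frac1N\sum_{i=1}^N(g_i)_+^2.$$

The exponents in our results are

$$\kappa:=q-1-\frac2q,\qquad\alpha:=\frac{2}{\kappa+q-1}=\frac q{q^2-q-1},\qquad\beta:=\alpha\kappa=\frac{q^2-q-2}{q^2-q-1}.$$

They satisfy $0<\alpha\le2$, $0\le\beta<1$ and $\alpha(q-1)+\beta=2$.

**Algorithm 1.** Choose $x_1\in\mathbb R^d$, step sizes $\tau_k$, penalty parameters $\gamma_k$ and nondecreasing pool sizes $N_j$. Iteration $k$ consists of the following steps.

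1. If $k=2^j$ for an integer $j\ge0$, extend the stored pool to $\xi_1,\dots,\xi_N$ with $N:=N_j$. Set $y:=0\in\mathbb R^N$ and $\bar a:=0\in\mathbb R^d$.
2. Draw $i$ uniformly from $\{1,\dots,N\}$, independently of everything else, and compute
$$\tilde x:=x_k-\tau_k\big(\tilde\nabla f(x_k)+\bar a-y_ia_i\big),\qquad y_i^+:=\frac{\gamma_k\,g_i(\tilde x)_+}{1+\tau_k\gamma_k\|a_i\|^2},\qquad x_{k+1}:=\tilde x-\tau_ky_i^+a_i.$$
3. Add $(y_i^+-y_i)a_i/N$ to $\bar a$, and replace $y_i$ by $y_i^+$.

The algorithm maintains $\bar a=\frac1N\sum_ly_la_l$. Steps 2 and 3 cost one gradient and $\mathcal O(d)$ operations. Substitution shows that

$$y_i^+=\gamma_k\,g_i(x_{k+1})_+,\tag{3.1}$$

so the move from $\tilde x$ to $x_{k+1}$ is an implicit gradient step on the penalty $\frac{\gamma_k}2(g_i)_+^2$.

### 3.1 Bounding the surrogate error

Let $x_{N,\gamma}$ minimize the surrogate objective $f+\frac\gamma2\pi_N$. For $\gamma=\infty$, this means minimizing $f$ subject to $g_1,\dots,g_N\le0$.

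**Theorem 3.1.** *Under Standing assumption 1, there are $\epsilon_0,C_1>0$, depending only on $q,H,R,G$, with the following property. If*

$$0<\epsilon\le\epsilon_0\quad\text{and}\quad N\ge C_1\epsilon^{-\kappa}\log^2(1/\epsilon),\tag{3.2}$$

*then $\mathbb E\|x_{N,\gamma}-x^\star\|^2\le C\epsilon$ for every $\gamma\in[\epsilon^{1-q},\infty]$.*

The proof takes three lemmas. The first shows that the normals of all constraints violated at nearly feasible points close to $x^\star$ lie near a single subspace of low dimension.

**Lemma 3.2.** *For every $s\in(0,1]$ there is a subspace $E$ with $\dim E\le Cs^{2-q}\log(4/s)$, where $C$ depends only on $q,H,R$, such that the orthogonal projection $Q$ onto $E^\perp$ satisfies*

$$\|Qa(z)\|\le s\quad\text{whenever}\quad x\in B_{R/4},\quad\delta(x)\le Rs/8,\quad g(x,z)>0.$$

*Proof.* Call a subspace $E$ *$(t,r)$-flat* if $\delta(x+v)\le\delta(x)+t\|v\|$ whenever $v\perp E$ and $x,x+v\in B_r$. The zero subspace is $(1,R)$-flat.

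*Step 1: halving $t$.* Let $E$ be $(t,r)$-flat with $r\le R$, and let $0<2\rho<r$. Let $Q$ be the projection onto $E^\perp$, and put

$$n:=\lfloor2^{q+2}H(\rho t)^{2-q}\rfloor,\qquad\Sigma:=\mathbb E\big[(Qa)(Qa)^\top\mathbf 1\{\|Qa\|\le2t\}\big].$$

Let $E'$ be spanned by $E$ and by orthonormal eigenvectors for the $n$ largest eigenvalues of $\Sigma$. If $n\ge d$, take $E'=\mathbb R^d$. We claim that $E'$ is $(t/2,r-2\rho)$-flat.

Fix a unit vector $v\perp E'$. Since $\operatorname{tr}\Sigma\le4t^2$, we have $\langle v,\Sigma v\rangle\le4t^2/(n+1)$. Fix also $x\in B_{r-2\rho}\setminus\mathcal X$ and put $p:=\Pi x\in B_{r-2\rho}$.

Consider a constraint with $g(p+\rho v,z)>0$, and write $a=a(z)$. Then $0\ge g(p,z)>-\rho\|Qa\|$, so $e:=Qa/\|Qa\|$ is defined. By (2.1) and the flatness of $E$,

$$\rho\|Qa\|<g(p+2\rho e,z)\le\delta(p+2\rho e)\le2\rho t.$$

Thus every constraint violated at $p+\rho v$ has $\|Qa\|\le2t$. Its violation is at most $\rho\langle Qa,v\rangle$. The error bound now gives

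$$\delta(p+\rho v)^q\le H\rho^2\langle v,\Sigma v\rangle\le\frac{4H\rho^2t^2}{n+1}\le\Big(\frac{\rho t}2\Big)^q.$$

By (2.2), it follows that $\langle\nu(x),v\rangle\le t/2$.

Now let $v\perp E'$ be arbitrary, with $x,x+v\in B_{r-2\rho}$. If $x+v\notin\mathcal X$, then (2.2) and the bound just proved yield

$$\delta(x+v)-\delta(x)\le\langle\nu(x+v),v\rangle\le t\|v\|/2.$$

If $x+v\in\mathcal X$, the left side is nonpositive. This proves the claim.

*Step 2: iteration.* Let $J:=\lceil\log_2(2/s)\rceil$. Starting from the zero subspace, apply Step 1 for $j=0,\dots,J-1$ with

$$t_j:=2^{-j},\qquad\rho_j:=\tfrac R{16}2^{-(J-j)/2}.$$

We have $2\sum_j\rho_j<R/2$ and $\rho_jt_j\ge Rs/64$. The result is an $(s/2,R/2)$-flat subspace $E$ with $\dim E\le J\,2^{q+2}H(Rs/64)^{2-q}$.

*Step 3: the normals.* Let $x$ and $z$ be as in the statement, with $Qa\ne0$, and put $e:=Qa/\|Qa\|$. Then

$$\tfrac R4\|Qa\|\le g\big(x+\tfrac R4e,z\big)\le\delta\big(x+\tfrac R4e\big)\le\tfrac{Rs}8+\tfrac s2\cdot\tfrac R4=\tfrac{Rs}4.\qquad\square$$

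The second lemma transfers the error bound to the sample.

**Lemma 3.3.** *Let $M\ge1$. There are $\epsilon_0,C_1>0$, depending only on $q,H,R,M$, such that under (3.2), with probability at least $1-\epsilon$,*

$$\delta(x)\le\epsilon+\sqrt{172\,H\epsilon^{2-q}\,\pi_N(x)}\qquad\text{for all }x\in B_{\sqrt{M\epsilon}}.\tag{3.3}$$

*Proof.* In this proof, $C$ depends only on $q,H,R,M$. Put $\ell:=\log(1/\epsilon)$, $r:=\sqrt{M\epsilon}$ and $s:=\epsilon^{1/q}$. For small $\epsilon_0$ we have $\ell\ge1$, $r\le R/4$ and $\epsilon\le Rs/8$.

Take $E$ and $Q$ from Lemma 3.2, and put $P:=I-Q$ and $n:=\dim E$. Then $n+1\le C\ell\epsilon^{2/q-1}$. We first compare $\pi$ with $\pi_N$ on the set $S:=\{x\in B_r:\delta(x)\le\epsilon\}$.

Let $t_j:=2^{-j}\epsilon$ for $2\le j\le J$, where $J\ge2$ is minimal with $t_J\le\epsilon^q$. Then $J\le C\ell$ and $t_J\ge\epsilon^q/4$. For each level $t=t_j$, define $\vartheta^2:=t^2/(4q\ell)\le1$ and

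$$\chi(\theta,z):=\mathbf 1\{\|Qa(z)\|\le s,\ g(\theta,z)>2t\},$$

$$\rho_0:=\mathcal N(x^\star,\,P+\vartheta^2s^{-2}Q),\qquad\rho_x:=\mathcal N(x,\,\vartheta^2P+\vartheta^2s^{-2}Q).$$

Apply Proposition 2.1 at each level with $\eta=\epsilon/J$. We work on the intersection of the resulting events, which has probability at least $1-\epsilon$.

Let $x\in S$ and $\theta\sim\rho_x$. By Lemma 3.2, a constraint with $g(x,z)>2t$ has $\|Qa(z)\|\le s$. By symmetry of the Gaussian, it then has $\chi(\theta,z)=1$ with probability at least $1/2$.

Conversely, if $\|Qa(z)\|\le s$, then $g(\theta,z)-g(x,z)$ is a centered Gaussian with variance at most $2\vartheta^2$. So a constraint with $g(x,z)\le t$ has $\chi(\theta,z)=1$ with probability at most $e^{-t^2/(4\vartheta^2)}=\epsilon^q$. Therefore

$$\mathbb P\big(g(x,\xi)>2t\big)\le\frac4N\sum_{i=1}^N\mathbf 1\{g_i(x)>t\}+4\epsilon^q+\frac4N\Big(\mathrm{KL}(\rho_x\|\rho_0)+\log\frac J\epsilon\Big).\tag{3.4}$$

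By (2.4), $2\,\mathrm{KL}(\rho_x\|\rho_0)\le n\log(1/\vartheta^2)+r^2+s^2r^2/\vartheta^2$. Since $\log(1/\vartheta^2)\le C\ell$, we obtain

$$t^2\Big(\mathrm{KL}(\rho_x\|\rho_0)+\log\frac J\epsilon\Big)\le C\ell\big((n+1)t^2+s^2\epsilon\big).$$

Summed over all levels, the right side is at most $C\ell^2\epsilon^{1+2/q}$.

Every real number $v\le\epsilon$ satisfies

$$v_+^2\le4t_J^2+16\sum_jt_j^2\,\mathbf 1\{v>2t_j\}\qquad\text{and}\qquad\sum_jt_j^2\,\mathbf 1\{v>t_j\}\le\tfrac43v_+^2.$$

By (2.1), this applies to $v=g(x,z)$. Multiplying (3.4) by $16t^2$ and summing over the levels gives

$$\pi(x)\le86\,\pi_N(x)+10\,\epsilon^{q+2}+\frac{C\ell^2\epsilon^{1+2/q}}N\qquad\text{for all }x\in S.\tag{3.5}$$

Since $1+2/q+\kappa=q$, the last two terms add up to at most $\epsilon^q/(2H)$ when $\epsilon_0$ is small and $C_1$ is large. By (EB), every $x\in B_r$ with $\delta(x)=\epsilon$ then has $\pi_N(x)\ge\epsilon^q/(172H)$.

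Finally, let $x\in B_r$ with $\delta(x)>\epsilon$, and put $x':=\Pi x+\epsilon\,\nu(x)$. Then $x'\in B_r$ and $\delta(x')=\epsilon$. Since $g_i(\Pi x)\le0$, we have $g_i(x')\le\epsilon g_i(x)/\delta(x)$. Hence

$$\frac{\epsilon^q}{172H}\le\pi_N(x')\le\frac{\epsilon^2\pi_N(x)}{\delta(x)^2},$$

which gives (3.3). For $\delta(x)\le\epsilon$, the bound (3.3) is immediate. □

Problem (P) need not have a Lagrange multiplier in $L^2$. The third lemma shows that the sample carries approximate multipliers. For $\lambda\in\mathbb R_+^N$, define

$$r(\lambda):=\nabla f(x^\star)+\frac1N\sum_i\lambda_ia_i,\qquad\Delta_\epsilon(\lambda):=\frac12\|r(\lambda)\|^2+\frac1N\sum_i\lambda_i|g_i(x^\star)|+\frac{\epsilon^{q-1}}{2N}\sum_i\lambda_i^2.$$

**Lemma 3.4.** *For all $\epsilon>0$ and $N\ge1$ there is $\lambda\in\mathbb R_+^N$, a measurable function of $\xi_1,\dots,\xi_N$, with $\Delta_\epsilon(\lambda)\le G^2/2$. Moreover, there are $\epsilon_0,C_1>0$, depending only on $q,H,R,G$, such that (3.2) implies $\mathbb E\Delta_\epsilon(\lambda)\le C\epsilon$.*

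*Proof.* Let $\hat v$ minimize the strongly convex function

$$\Phi(v):=\langle\nabla f(x^\star),v\rangle+\tfrac12\|v\|^2+\tfrac12\epsilon^{1-q}\pi_N(x^\star+v),$$

and put $\lambda_i:=\epsilon^{1-q}g_i(x^\star+\hat v)_+$. Stationarity means that $\hat v=-r(\lambda)$. We also have

$$\tfrac12\epsilon^{1-q}g_i(x^\star+\hat v)_+^2=\lambda_ig_i(x^\star)+\lambda_i\langle a_i,\hat v\rangle-\tfrac12\epsilon^{q-1}\lambda_i^2.$$

Averaging over $i$ shows that $\Delta_\epsilon(\lambda)=-\Phi(\hat v)$. Since $\Phi\ge-G^2/2$, the first claim follows.

Put $K:=G+86G^2H$ and apply Lemma 3.3 with $M:=2K+1$. On the event (3.3), inequality (2.3) and Young's inequality give

$$\Phi(v)\ge\tfrac12\|v\|^2-K\epsilon\qquad\text{for }\|v\|^2\le M\epsilon.$$

Thus $\Phi>0=\Phi(0)$ on the boundary of this ball. By convexity, $\hat v$ lies inside the ball, so $\Delta_\epsilon(\lambda)\le K\epsilon$. Altogether, $\mathbb E\Delta_\epsilon(\lambda)\le(K+G^2/2)\epsilon$. □

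*Proof of Theorem 3.1.* Write $x:=x_{N,\gamma}$ and $v:=x-x^\star$, and take $\lambda$ from Lemma 3.4. Since $\pi_N(x^\star)=0$ and $\gamma\ge\epsilon^{1-q}$, we have

$$0\ge f(x)-f(x^\star)+\tfrac12\epsilon^{1-q}\pi_N(x).$$

Now use strong convexity and the inequality $\frac12\epsilon^{1-q}g_i(x)_+^2\ge\lambda_ig_i(x)-\frac12\epsilon^{q-1}\lambda_i^2$. This gives

$$0\ge\tfrac\mu2\|v\|^2+\langle r(\lambda),v\rangle-\Delta_\epsilon(\lambda)\ge\tfrac\mu4\|v\|^2-\big(1+\tfrac2\mu\big)\Delta_\epsilon(\lambda).$$

Taking expectations completes the proof. □

### 3.2 Bounding the tracking error

We now measure how well the pair $(x_k,y)$ follows $(x^\star,\lambda)$. The computation adapts [MR19] to multipliers that are only approximate. From here on, the step sizes are

$$\tau_k:=\frac2{\mu(k+k_0)}\quad(k\ge0),\qquad k_0:=\frac{4(2L^2+\sigma^2)}{\mu^2}\ge8.\tag{3.6}$$

Let $\mathbb E_k$ denote expectation conditional on the whole sequence $(\xi_i)$ and on iterations $1,\dots,k-1$.

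**Theorem 3.5.** *Let Standing assumption 1 hold, and consider iteration $k$ of Algorithm 1 with step sizes (3.6) and current pool size $N$. Let $\epsilon>0$ satisfy $\gamma_k\ge\epsilon^{1-q}$, and let $\lambda\in\mathbb R_+^N$ be a function of the pool. Denote by $W$ and $W^+$ the values of $\sum_l(y_l-\lambda_l)^2\|a_l\|^2$ before and after step 3. Then*

$$\mathbb E_k\Big[\frac{\|x_{k+1}-x^\star\|^2}{\tau_k^2}+W^+\Big]\le\frac{\|x_k-x^\star\|^2}{\tau_{k-1}^2}+W+\sigma^2+\Big(2+\frac6\mu\Big)\frac{\Delta_\epsilon(\lambda)}{\tau_k}.$$

*Proof.* Write $\tau=\tau_k$, $\gamma=\gamma_k$ and $r=r(\lambda)$. Put

$$e:=x_k-x^\star,\qquad e^+:=x_{k+1}-x^\star,\qquad D:=\nabla f(x_k)-\nabla f(x^\star),\qquad\zeta:=\tilde\nabla f(x_k)-\nabla f(x_k).$$

Put also $w_l:=(y_l-\lambda_l)a_l$, $\bar w:=\frac1N\sum_lw_l$ and $w_i^+:=(y_i^+-\lambda_i)a_i$. Since $\bar a=\bar w+r-\nabla f(x^\star)$, step 2 reads

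$$e^++\tau w_i^+=\big(e-\tau(D+r)\big)-\tau\zeta+\tau(w_i-\bar w).\tag{3.7}$$

The last two terms are conditionally centered and uncorrelated. Moreover, $\mathbb E_k\|w_i-\bar w\|^2\le W/N$ and $\mathbb E_k\|\zeta\|^2\le\sigma^2(1+\|e\|^2)$. Strong convexity, smoothness and Young's inequality give

$$\|e-\tau(D+r)\|^2\le\big(1-\tfrac32\mu\tau+2L^2\tau^2\big)\|e\|^2+\big(\tfrac{2\tau}\mu+2\tau^2\big)\|r\|^2.$$

By (3.6), we have $\tau(2L^2+\sigma^2)\le\mu/2$ and $2\tau\le1/\mu$. Therefore

$$\mathbb E_k\|e^++\tau w_i^+\|^2\le(1-\mu\tau)\|e\|^2+\tau^2\sigma^2+\frac{3\tau}\mu\|r\|^2+\frac{\tau^2W}N.\tag{3.8}$$

To bound the cross term on the left, we use (3.1) and $g_i(x^\star)\le0$:

$$\begin{aligned}\langle e^+,w_i^+\rangle&=(y_i^+-\lambda_i)\big(g_i(x_{k+1})-g_i(x^\star)\big)\\&\ge\frac{(y_i^+-\lambda_i)y_i^+}\gamma-\lambda_i|g_i(x^\star)|\ \ge\ -\frac{\lambda_i^2}{4\gamma}-\lambda_i|g_i(x^\star)|.\end{aligned}$$

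Hence $\mathbb E_k\langle e^+,w_i^+\rangle\ge-\Delta_\epsilon(\lambda)$. We also have $\mathbb E_kW^+=W-W/N+\mathbb E_k\|w_i^+\|^2$ and $\|r\|^2\le2\Delta_\epsilon(\lambda)$. Inserting these relations into (3.8) gives

$$\mathbb E_k\big[\|e^+\|^2+\tau^2W^+\big]\le(1-\mu\tau)\|e\|^2+\tau^2W+\tau^2\sigma^2+\tau\big(2+\tfrac6\mu\big)\Delta_\epsilon(\lambda).$$

Divide by $\tau^2$, and note that $(1-\mu\tau_k)/\tau_k^2=\frac{\mu^2}4(k+k_0)(k+k_0-2)\le\tau_{k-1}^{-2}$. □

### 3.3 Convergence rates

Combining the last two subsections gives our main result.

**Theorem 3.6.** *Let Standing assumption 1 hold. Run Algorithm 1 with the step sizes (3.6), any penalty parameters $\gamma_k\ge k^2$, and the pool sizes $N_j:=\lceil2^{\beta j}(j+1)^3\rceil$. Then, for all $k\ge2$,*

$$\mathbb E\,\pi(x_k)\le\mathbb E\|x_k-x^\star\|^2\le\frac{4\sigma^2}{\mu^2k}+C\,\frac{\log^4k}{k^{q/(q^2-q-1)}}.$$

*The constant $C$ depends only on $q,H,R,G,\mu,L,\sigma$ and $\|x_1-x^\star\|$. The first $k$ iterations draw and store $\mathcal O(k^\beta\log^3k)$ constraints. In particular, $\mathbb E\|x_k-x^\star\|=\mathcal O(k^{-1/2})$ whenever $q<1+\sqrt2$.*

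*Proof.* The first inequality follows from (2.1), and the number of constraints follows from the choice of $N_j$.

Put $\epsilon_j:=2^{-\alpha j}$. Let $\lambda^j$ be the vector from Lemma 3.4 for the pair $(\epsilon_j,N_j)$, and write $\Delta_j:=\Delta_{\epsilon_j}(\lambda^j)$. Since $N_j\ge\epsilon_j^{-\kappa}(j+1)^3$, condition (3.2) holds for all $j$ beyond an index that depends only on $q,H,R,G$. For smaller $j$ we use $\Delta_j\le G^2/2$. Thus

$$\mathbb E\Delta_j\le C\epsilon_j\qquad\text{for all }j\ge0.$$

For $2^j\le t<2^{j+1}$, we have $\gamma_t\ge4^j\ge\epsilon_j^{1-q}$. So Theorem 3.5 applies in these iterations with $\lambda^j$. Immediately after the reset in iteration $2^j$,

$$W\le\sum_l(\lambda_l^j)^2\le2N_j\epsilon_j^{1-q}\Delta_j\le4\cdot4^j(j+1)^3\Delta_j,$$

where we used $\beta+\alpha(q-1)=2$. Furthermore, $\sum_{2^j\le t<2^{j+1}}\tau_t^{-1}\le C4^j$.

Sum the inequality of Theorem 3.5 over iterations $1,\dots,k$. At each reset, drop the old nonnegative value of $W$ and bound the new value as above. With $J:=\lfloor\log_2k\rfloor$, we obtain

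$$\frac{\mathbb E\|x_{k+1}-x^\star\|^2}{\tau_k^2}\le\frac{\|x_1-x^\star\|^2}{\tau_0^2}+k\sigma^2+C\sum_{j=0}^J(j+1)^32^{(2-\alpha)j}.$$

Since $\alpha\le2$, the last sum is at most $(J+1)^4k^{2-\alpha}$. Multiplying by $\tau_k^2\le4/(\mu^2(k+1)^2)$ proves the bound for $x_{k+1}$. The final assertion follows from Jensen's inequality, because $\alpha>1$ exactly when $q<1+\sqrt2$. □

**Remark 3.7** (Fixed dimension)**.** If the constants may depend on $d$, we can take $E=\mathbb R^d$ in the proof of Lemma 3.3. Then $Q=0$, and the last term of (3.5) becomes $C\ell d\epsilon^2/N$. Lemmas 3.3 and 3.4 therefore hold with $\kappa=q-2$.

Redefine $\alpha:=2/(\kappa+q-1)$ and $\beta:=\alpha\kappa$ accordingly. The same proof then gives Theorem 3.6 with the exponent $2/(2q-3)$. For $q>2$ and exact gradients, the mean squared error after $N$ drawn constraints is of order $N^{-1/(q-2)}$, up to logarithms. By part 2 of Theorem 4.1 below, no estimator improves this exponent.

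## 4 Lower Bounds

Fix $q>2$. Let $\mathcal C_q$ be the class of problems, in any dimension, that satisfy Standing assumption 1 with $\mu=L=G=1$, $\sigma=0$, $R=1/2$, and with the constant $H=H(q)$ from Lemma 4.2 below. Theorems 3.1 and 3.6 hold uniformly on $\mathcal C_q$, the latter for starting points at bounded distance from $x^\star$.

A *fresh-sample method* is an iteration

$$z_k:=x_k-\tau_k\nabla f(x_k),\qquad x_{k+1}:=z_k-\frac{\omega_k}{b_k}\sum_{j=1}^{b_k}g(\tilde z_k,\xi_k^j)_+\,a(\xi_k^j),\tag{4.1}$$

where the $\xi_k^j$ are independent copies of $\xi$. The parameters $\tau_k\in[0,1]$, $\omega_k\in[0,2]$ and $b_k\in\mathbb N$ are deterministic, as is the choice of $\tilde z_k\in\{x_k,z_k\}$.

With $\tilde z_k=x_k$, this includes the method of [Mir26, Theorem 3.18], with arbitrary batch sizes. With $\tilde z_k=z_k$ and unit normals, it includes relaxed random projections. Setting $\tau_k=0$ allows several projections per gradient step.

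We call a point $x$ *supported* by $\xi_1,\dots,\xi_N$ if $-\nabla f(x)$ is a nonnegative combination of those $a_i$ for which $g_i(x)\ge0$. By the optimality conditions, $x_{N,\gamma}$ is supported for every $\gamma\in(0,\infty]$.

**Theorem 4.1.** *Let $q>2$, and let $0<\epsilon\le1/16$ satisfy $\epsilon^{q-2}\le1/32$.*

1. *There is a problem in $\mathcal C_q$, with $d=3$ and unit normals, and a starting point with $\|x_1-x^\star\|=1$, such that every fresh-sample method has $\mathbb E\|x_k-x^\star\|\ge\sqrt\epsilon/4$ for all $k\le\epsilon^{1-q}/24$. The same bound holds for deterministic weighted averages of these iterates.*
2. *If $N\le\epsilon^{2-q}/2$, then every estimator based on $f$ and $N$ sampled constraints has mean squared error at least $\epsilon/16$ on some problem in $\mathcal C_q$ with $d=3$.*
3. *Let $q>4$, and let $\epsilon=n^{-q/(q-2)}$ for an integer $n$. There is a problem in $\mathcal C_q$ with $d=n+2$ and the following property. If $N\le\frac{q-4}{8(q-2)}\epsilon^{-\kappa}$, then with probability at least $1/2$ every supported point $x$ satisfies $\|x-x^\star\|\ge\sqrt\epsilon/8$.*

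One family of problems serves for all three parts. For $n\ge1$, put $s:=n^{-1/(q-2)}$ and $p:=\epsilon^{q-2}$. Write $x=(h,u,w)\in\mathbb R\times\mathbb R\times\mathbb R^n$, and define

$$f(x):=\tfrac12\big((h+1)^2+u^2+\|w\|^2\big),\qquad V_l(x):=s\Big(w_l-\frac1n\sum_{l'}w_{l'}\Big).$$

Let $l$ be uniform on $\{1,\dots,n\}$. Let $\theta\in(0,1]$ be independent of $l$, with $\mathbb P(\theta\le t)=t^{q-2}$. Independently of both, choose one of three constraints $\tilde g\le0$:

| Type | Probability | $\tilde g(x)$ |
|---|---|---|
| I | $1/2$ | $V_l(x)-\sqrt\epsilon\,u-\epsilon-h$ |
| II | $1/2-p$ | $u-2\sqrt\epsilon$ |
| III | $p$ | $\theta\,(V_l(x)-3\epsilon)-h$ |

Set $g:=\tilde g/\|\nabla\tilde g\|$, and note that $1\le\|\nabla\tilde g\|\le2$. In the *reduced problem*, every constraint of type III is replaced by the constraint of type II.

**Lemma 4.2.** *The problem above has the solution $x^\star=0$. Both it and the reduced problem satisfy (EB) on the unit ball around $0$, with a constant $H(q)$ that does not depend on $n$ or $\epsilon$.*

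*Proof.* Put

$$v_1:=\big(\max_lV_l-\sqrt\epsilon u-\epsilon-h\big)_+,\qquad v_2:=(u-2\sqrt\epsilon)_+,\qquad v_3:=(-h)_+.$$

Letting $\theta\to0$ shows that feasibility forces $h\ge0$. Conversely, $v_1=v_2=v_3=0$ implies $V_l-3\epsilon\le h$ and $0\le h$, and hence every constraint of type III. So $\mathcal X=\{v_1=v_2=v_3=0\}$, and $x^\star=0$.

We reach $\mathcal X$ by lowering $u$ by $v_2$ and raising $h$ by $\max(v_1,v_3)+\sqrt\epsilon v_2$. Thus $\delta\le3\max(v_1,v_2,v_3)$. For the reduced problem, the same argument gives $\delta\le3\max(v_1,v_2)$.

On the unit ball, $|V_l|\le s\le1$ and $v_1,v_2,v_3\le3$. Put $\tilde\pi:=\mathbb E\tilde g_+^2\le4\pi$. Type II contributes at least $v_2^2/4$ to $\tilde\pi$.

If $v_1\ge4s$, all constraints of type I are violated by at least $v_1/2$, so they contribute at least $v_1^2/8$. If $v_1<4s$, the most violated one contributes $v_1^2/(2n)\ge\frac124^{2-q}v_1^q$.

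Hence $\tilde\pi\ge c(q)\max(v_1,v_2)^q$ for some $c(q)>0$. This settles the reduced problem. It also settles the full problem unless $v_3>4\max(v_1,v_2)$.

In that remaining case, we use $\sum_lV_l=0$ to get

$$0\le\max_lV_l\le v_1-v_3+v_2+3\epsilon\le3\epsilon-v_3/2.$$

So $v_3\le6\epsilon$, and the numbers $3\epsilon-V_l$ are nonnegative with mean $3\epsilon$. At least half of them are at most $6\epsilon$. A constraint of type III with such an index and with $\theta\le v_3/(12\epsilon)$ is violated by at least $v_3/2$. These constraints have probability at least $\frac12(v_3/12)^{q-2}$. Therefore $\tilde\pi\ge\frac1812^{2-q}v_3^q$. □

*Proof of Theorem 4.1.* **Part 1.** Take $n=1$, so that $V_1=0$, and start at $x_1=(-1,0,0)$. Put $U:=u/\sqrt\epsilon$ and $Z:=1+h-U$. We first show that the iterates remain in the set

$$S:=\{|h|\le1,\ U\ge0,\ Z\ge0\}.$$

The gradient step multiplies $1+h$, $U$ and $Z$ by $1-\tau_k$. It therefore preserves $S$ and does not increase $h$. On $S$ we have $U\le2$, so type II is never violated. Types I and III satisfy $\tilde g(\tilde z_k)\le-h(z_k)$.

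The constraint step thus adds $m_k(1,\sqrt\epsilon,0)+m_k'(1,0,0)$, where $m_k\ge0$ comes from type I and $m_k'\ge0$ from type III. Moreover, $m_k+m_k'\le2(-h(z_k))_+$. It follows that $|h_{k+1}|\le1$ and

$$U_{k+1}=(1-\tau_k)U_k+m_k,\qquad Z_{k+1}=(1-\tau_k)Z_k+m_k'.$$

This proves that $x_{k+1}\in S$.

On $S$ we have $-h\le v_1+3\epsilon$. Conditionally on the past, with $v_1$ evaluated at $\tilde z_k$, this gives

$$\mathbb E\,m_k=\frac{\omega_kv_1}{2(1+\epsilon)},\qquad\mathbb E\,m_k'\le\omega_kp\,(v_1+3\epsilon)\le4p\,\mathbb E\,m_k+6p\epsilon.$$

Since $U_1=Z_1=0$, induction yields $\mathbb E(Z_k-4pU_k)\le6p\epsilon k$. Hence

$$\mathbb EZ_k\le8p+6\epsilon^{q-1}k\le\tfrac12.$$

Equivalently, $\mathbb E(U_k-h_k)\ge1/2$. This inequality is linear in the iterate, so it passes to weighted averages. The claim follows from $U-h\le2\|x\|/\sqrt\epsilon$.

**Part 2.** We use Le Cam's two-point method, again with $n=1$. The optimality conditions show that the reduced problem has the solution

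$$x'=(\Lambda-1,\sqrt\epsilon\,\Lambda,0),\qquad\Lambda=\frac{1-\epsilon}{1+\epsilon}.$$

We have $\epsilon/2\le\|x'\|^2\le1/4$ and $\|\nabla f(x')\|\le1$. By Lemma 4.2, both problems lie in $\mathcal C_q$.

Their samples can be coupled so that they agree with probability at least $1-Np\ge1/2$. On that event, the estimator returns the same point $\hat x$ for both problems, and $\|\hat x\|^2+\|\hat x-x'\|^2\ge\|x'\|^2/2$. So one of the two mean squared errors is at least $\|x'\|^2/8\ge\epsilon/16$.

**Part 3.** Here $s^2/n=\epsilon$ and $n/p=\epsilon^{-\kappa}$. Let $T$ be the sum of $\theta_i^{-2}$ over the samples of type III. Since $q>4$,

$$\mathbb ET=Np\,\frac{q-2}{q-4}\le\frac n8.$$

So $T\le n/4$ with probability at least $1/2$. We work on this event. In particular, at most $n/4$ samples are of type III.

Suppose that $x$ is supported and $\|x\|<\sqrt\epsilon/8$. Then $\nabla f(x)+\sum_i\lambda_i\nabla\tilde g_i=0$ for some $\lambda\ge0$. The samples of type II have $\lambda_i=0$, because that constraint holds strictly at $x$.

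Let $\Lambda_{\rm I}$ and $\Lambda_{\rm III}$ be the total weights of the other two types. The first two coordinates give $1+h=\Lambda_{\rm I}+\Lambda_{\rm III}$ and $u=\sqrt\epsilon\Lambda_{\rm I}$. Hence $\Lambda_{\rm I}\le1/8$ and $\Lambda_{\rm III}\ge3/4$.

Let $c_l$ be the sum of $\lambda_i\theta_i$ over the samples of type III with index $l$. Let $c_l'$ be the sum of $\lambda_i$ over the samples of type I with index $l$. The remaining coordinates show that $-w/s$ is the vector $c+c'$ with its mean subtracted. Both $c$ and $c'$ are nonnegative, and $c$ has at most $n/4$ nonzero entries. Therefore

$$\frac{\|w\|^2}{s^2}=\|c+c'\|^2-\frac{\|c+c'\|_1^2}n\ge\|c\|^2-\frac2n\Big(\frac n4\|c\|^2+\frac1{64}\Big)=\frac{\|c\|^2}2-\frac1{32n}.$$

By the Cauchy–Schwarz inequality,

$$\|c\|^2\ge\sum_{\text{type III}}\lambda_i^2\theta_i^2\ge\frac{\Lambda_{\rm III}^2}T\ge\frac9{4n}.$$

Thus $\|w\|^2\ge s^2/n=\epsilon$, which contradicts $\|x\|<\sqrt\epsilon/8$. □

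## 5 Summary and Outlook

We considered smooth, strongly convex problems with almost sure affine constraints, bounded normals and a local error bound of exponent $q$. The error bound keeps the relevant normals close to a low-dimensional subspace. A single-loop penalty method can therefore work with a small stored pool of constraints. For every $q>2$, it converges polynomially faster than the worst case of the fresh-sample methods (4.1).

Several questions remain open. The dimension-free sample exponent $q-1-2/q$ is proved sharp only for $q>4$ and only for supported points. For arbitrary estimators, the optimal exponent lies between $q-2$ and $q-1-2/q$. We do not claim that the iteration exponent $q-1-1/q$ is optimal. Finally, the method needs to know $q$, $\mu$ and bounds on $L$ and $\sigma$, and it would be useful to remove this requirement.
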